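# Approximating the distance to convexity in time $2^{\tilde O(\sqrt n)}$: beyond exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that approximates the Gaussian distance $\mathrm{opt}$ from an arbitrary set in $\mathbb R^n$ to the nearest convex set. It uses only random labeled examples and runs in time $2^{\tilde O(\sqrt n/\varepsilon^2)}$. The estimate lies between $\mathrm{opt}$ and $O(\mathrm{opt})+\varepsilon$. The one exception is a set whose entire measure is $O(\mathrm{opt}\log(1/\mathrm{opt}))$, for which we lose a factor $\log(1/\mathrm{opt})$. The dependence on $n$ nearly matches the $2^{\Omega(\sqrt n)}$ sample lower bound of [CFSS17]. Earlier algorithms with a dimension-free approximation factor took doubly exponential time.

The same method gives a proper learner with the same error guarantee under every log-concave distribution, in time $(n/\varepsilon)^{O(n)}$. This is polynomial in every fixed dimension.

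For monotone functions, Lange and Vasilyan [LV23] solve the corresponding problems by convex optimization followed by rounding. Mixtures of convex sets cannot be rounded in that way. We instead

- a) prove that every convex set is approximately the zero set of a convex function with dimension-free margin and tails, and
- b) deduce that, for a certain non-convex loss on the cone of convex functions, every stationary point is a good classifier.

## 1 Introduction

Convex sets in Gaussian space resemble monotone Boolean functions in many ways [DNS22]. Both classes can be learned to constant accuracy in time $2^{\tilde O(\sqrt n)}$ by polynomial regression [BT96, KOS08]. In both cases the resulting hypothesis lies outside the class, so a small error does not show that the data are close to the class. For monotone functions this defect was removed in [LRV22, LV23]. We take up the same question for convex sets.

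The input consists of independent examples $(x,y)\in\mathbb R^n\times\{\pm1\}$. The point $x$ has a log-concave density $\mu$, and the main case is the standard Gaussian $\gamma$. The labels are arbitrary and may be randomized. Put
$$\mathrm{err}(H)=\Pr[y=1,\,x\notin H]+\Pr[y=-1,\,x\in H],\qquad \mathrm{opt}=\inf_{K\text{ convex}}\mathrm{err}(K).$$
There are two tasks.

1. **Distance approximation:** estimate $\mathrm{opt}$.
2. **Proper learning with adversarial labels:** find a convex set whose error is comparable to $\mathrm{opt}$.

For Gaussian examples and constant accuracy, $2^{\tilde O(\sqrt n)}$ samples were known to suffice for both tasks, but the algorithms took doubly exponential time. We bring the time for the first task down to $2^{\tilde O(\sqrt n)}$, and the time for the second down to $2^{\tilde O(n)}$.

### 1.1 Previous work

Klivans, O'Donnell and Servedio [KOS08] gave an improper agnostic learner for convex sets. Pesenti, Slot and Wiedmer [PSW26] improved its run-time to $n^{\tilde O(\sqrt n/\varepsilon^2)}$.

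Chen, Freilich, Servedio and Sun [CFSS17] made the learner proper by searching through a finite cover of all convex sets. As observed in [CDNSW24], this estimates $\mathrm{opt}$ up to additive error $\varepsilon$. However, at small constant accuracy every such cover has size $2^{2^{\Omega(\sqrt n)}}$, by the sample lower bound of [KOS08].

The paper [CFSS17] also gives a one-sided tester that uses $2^{O(n\log(n/\varepsilon))}$ samples, and proves that every sample-based tester needs $2^{\Omega(\sqrt n)}$ samples. To our knowledge, no sample-based algorithm was known that distinguishes even $\mathrm{opt}=0$ from $\mathrm{opt}\ge\varepsilon$ in time $2^{o(n)}$.

| Work | Guarantee | Samples | Run-time |
|---|---|---|---|
| [CFSS17], one-sided tester | convex versus $\varepsilon$-far | $2^{O(n\log(n/\varepsilon))}$ | $2^{\Omega(n)}$ |
| [KOS08, CFSS17] | estimate in $[\mathrm{opt},\mathrm{opt}+\varepsilon]$ | $2^{\tilde O(\sqrt n)\,\mathrm{poly}(1/\varepsilon)}$ | $2^{2^{\Omega(\sqrt n)}}$ |
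| **This paper** | estimate in $[\mathrm{opt},O(\mathrm{opt}^*)+\varepsilon]$ | $2^{\tilde O(\sqrt n/\varepsilon^2)}$ | $2^{\tilde O(\sqrt n/\varepsilon^2)}$ |

*Table 1: Distance to convexity from Gaussian examples. The quantity $\mathrm{opt}^*$ is defined below.*

### 1.2 Main results

Let $C$ be a sufficiently large absolute constant, which we have not optimized. Define
$$\mathrm{opt}^*=\begin{cases}\mathrm{opt}&\text{if }\Pr[y=1]\ge C\,\mathrm{opt}\ln(e/\mathrm{opt}),\\ \mathrm{opt}\ln(e/\mathrm{opt})&\text{otherwise.}\end{cases}$$
The second case arises only when the empty set already has error at most $C\,\mathrm{opt}\ln(e/\mathrm{opt})$. In particular, $\mathrm{opt}^*=O(\mathrm{opt})$ whenever $\Pr[y=1]$ is bounded away from zero.

**Theorem 1.1 (Main theorem).** Let $\mu=\gamma$ and $\varepsilon,\delta\in(0,1/2)$. There is an algorithm with run-time $2^{\tilde O(\sqrt n/\varepsilon^2)\log(1/\delta)}$ that outputs a sublevel set $H$ of a polynomial. With probability at least $1-\delta$,

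1. $\mathrm{err}(H)\le C\,\mathrm{opt}^*+\varepsilon$, and
2. $\gamma(H\triangle K)\le\delta$ for some convex set $K$.

**Corollary 1.2 (Distance approximation).** For $\mu=\gamma$, an algorithm with run-time $2^{\tilde O(\sqrt n/\varepsilon^2)}$ outputs a number $\mathrm{est}$ such that, with probability at least $0.9$,
$$\mathrm{opt}\le\mathrm{est}\le C\,\mathrm{opt}^*+\varepsilon .$$

**Theorem 1.3 (Proper learning under log-concave distributions).** Let $\mu$ be any unknown log-concave density on $\mathbb R^n$, and let $\varepsilon\in(0,1/2)$. An algorithm with run-time $(n/\varepsilon)^{O(n)}$ outputs a convex set $H$ such that $\mathrm{err}(H)\le C\,\mathrm{opt}^*+\varepsilon$ with probability at least $0.9$. Membership in $H$ can be decided within the same time bound.

These guarantees are weaker than those of [LV23] for monotone functions in two ways. The error has a multiplicative factor, as in [LRV22]. Also, the hypothesis of the subexponential algorithm is only $\delta$-close to convex, although $\delta$ can be quasi-polynomially small at no cost in the form of the run-time.

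### 1.3 Our techniques: a non-convex loss on a convex cone

An average of monotone Boolean functions is monotone, and thresholding it returns to the class. This is what lets [LV23] use a convex program. An average of indicators of convex sets need not have convex level sets, so that approach is unavailable here.

One can instead describe a convex set as a sublevel set of a convex function. The difficulty then moves to the loss. A sharp boundary requires a steep function, and a convex loss charges heavily for a mislabeled point where that function is large.

#### 1.3.1 Description of our approach

Our loss charges about $\ln p(x)$ for a positive example with large $p(x)$, and about $e^{-p(x)}$ for a negative example. We do not try to minimize it. We show that **every** approximate stationary point $p$ has a sublevel set of error $O(\mathrm{opt}^*)+\varepsilon$.

To see why, suppose that $p$ is convex and is a poor classifier. Let $K$ be a nearly optimal polyhedron. We want to move $p$ toward a convex function $D$ with three properties:

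- it vanishes on $K$;
- it is substantial on the false positives of $p$;
- it is rarely much larger than $1+p^+$, where $p^+=\max(p,0)$.

The last property means that each mislabeled point changes the logarithmic loss by only a constant, on average.

We construct $D$ as a weighted maximum of the affine functions defining $K$. The region in which a given affine function attains the maximum is convex. On that region $D$ is therefore a one-dimensional log-concave random variable, even after reweighting $\mu$ by $e^{-p^+}$. A variational choice of the weights sets the scales of all these variables simultaneously. The resulting bounds depend on neither the dimension nor the number of facets.

#### 1.3.2 Succinct representations of convex functions

In Gaussian space we optimize over polynomials of degree $\tilde O(\sqrt n/\varepsilon^2)$ whose Hessian has a tiny negative part on average. This is a convex constraint.

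The monotone algorithms certify closeness to their class through matchings in a violation graph of bounded degree. We have no such graph, and use optimal transport instead. We rearrange $\nabla p$ into the gradient of a convex function, which is the analogue of sorting labels. An entropy calculation then shows that the rearrangement barely moves any mass.

### 1.4 Other related work

In the plane, distance approximation and proper agnostic learning of convex sets take polynomial time under the uniform distribution [BMR22, EGR25]. We know of no earlier polynomial-time constant-factor algorithm in dimension three or more.

For halfspaces, error $O(\mathrm{opt})+\varepsilon$ was obtained by localization in [ABL17], and through stationary points of a non-convex loss in [DKTZ20]. We follow the strategy of the latter, with a different loss and a different descent direction.

Real-valued Lipschitz convex functions are learned properly in [FMMN26], in time exponential in $n$. Lange, Marcussen and Vasilyan [LMV26] learn Lipschitz functions by constraining an averaged gradient defect, and prove feasibility by smoothing and truncation. Our Hessian constraint follows their design. Inequalities that bound the distance to monotonicity by an averaged defect appear in [Fer24]. Our entropy calculation adapts Cordero-Erausquin's proof of Gaussian inequalities [Cor02].

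## 2 Preliminaries

We write $z^+=\max(z,0)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$ is the norm of $L_2(\mu)$. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. Run-times count arithmetic operations.

### 2.1 Log-concave distributions

The boundary of a convex set is null, and a closed convex set is a countable intersection of halfspaces. Hence $\mathrm{opt}$ is also the infimum of the error over polyhedra.

**Fact 2.1 ([Pré73]).** If $x$ has a log-concave density $\mu$, then every nonconstant real affine function of $x$ has a log-concave density. If $G:\mathbb R^n\to(-\infty,\infty]$ is convex, then $t\mapsto\mu\{G\le t\}$ is log-concave.

**Fact 2.2 ([BP65, Chapter 2]).** Let $X\ge0$ have a log-concave density and mean $a$. Then $\Pr[X>t]\ge e^{-t/a}$ for $0\le t<a$, and $\mathbb E X^j\le j!\,a^j$ for integers $j\ge1$. Consequently,
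$$\Pr[X\le t]\le t/a\quad(t\ge0),\qquad \mathbb E e^{X/(2a)}\le2 .$$

### 2.2 Gaussian space and optimal transport

Write $f=\sum_i f_i$ for the Hermite expansion by degree. The noise operator $U_\rho f(x)=\mathbb E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}z)$ preserves convexity. We use the standard identities
$$U_\rho f=\sum_i\rho^if_i,\qquad \mathbb E_\gamma|\nabla^jf|^2=\sum_i i(i-1)\cdots(i-j+1)\|f_i\|_2^2. \tag{1}$$

**Fact 2.3 ([BL96]).** Let $\nu$ be $\gamma$ conditioned on a ball, and let $f$ be locally Lipschitz in the interior of the ball. Then $\inf_c\mathbb E_\nu|f-c|\le2\,\mathbb E_\nu|\nabla f|$.

For a convex function $\psi$, let $\nabla^2\psi$ denote the density of the absolutely continuous part of its distributional Hessian. The gradients and Hessians of standard mollifications of $\psi$ converge almost everywhere to $\nabla\psi$ and $\nabla^2\psi$.

**Fact 2.4 (Brenier, McCann; [Vil03, Theorems 2.12 and 4.8]).** Let $\sigma,\nu$ be compactly supported probability densities, with $\nu$ supported in $\{|x|\le r\}$. There is an $r$-Lipschitz convex function $\psi$ such that $\nabla\psi$ pushes $\sigma$ forward to $\nu$. For $\sigma$-almost every $z$,
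$$\sigma(z)=\nu(\nabla\psi(z))\det\nabla^2\psi(z),\qquad \nabla\psi^*(\nabla\psi(z))=z,$$
where $\psi^*$ is the Legendre transform of $\psi$.

### 2.3 Sampling and convex optimization

**Fact 2.5 ([vdV98, Example 19.7 and Corollary 19.35]).** Let the functions $f_w$ be indexed by $w\in\mathbb R^d$ with $|w|\le R$. Suppose that $f_0=0$ and $|f_w-f_{w'}|\le|w-w'|\,\Psi$ pointwise. The empirical mean $\widehat{\mathbb E}$ over $S$ independent samples satisfies
$$\mathbb E\sup_w|\widehat{\mathbb E}f_w-\mathbb Ef_w|=O\big(R\|\Psi\|_2\sqrt{d/S}\big).$$

**Fact 2.6 (Ellipsoid method [GLS88]).** Suppose a convex body in $\mathbb R^d$ has a separation oracle and lies between the origin-centered balls of radii $r$ and $R$. For a unit linear functional, a feasible point within $\zeta$ of the maximum can be found with $\mathrm{poly}(d,\log(R/r),\log(R/\zeta))$ operations and oracle calls.

## 3 Our algorithms

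Fix an internal accuracy $\zeta\le e^{-4}$ and put $B=10\ln(1/\zeta)/\zeta$. Call a convex function $D:\mathbb R^n\to[0,\infty)$ **tame** if $\mathbb E_\mu e^{D/B}\le2$. A tame function satisfies $\mathbb ED\le B$ and $\|D\|_2\le\sqrt2B$.

Call a function $p$ **$\xi$-convex** if there is a convex $G:\mathbb R^n\to(-\infty,\infty]$ with $\mu\{|p-G|>\xi\}\le\xi$.

**Definition 3.1.** A **$\xi$-relaxation of radius $R\ge1$** is a convex set $\mathcal P$ of functions that contains $0$ and has two properties.

- *Soundness:* every $p\in\mathcal P$ is $\xi$-convex and has $\|p\|_2\le R$.
- *Completeness:* for every tame $D$, some $q\in\mathcal P$ satisfies $\mathbb E(|q-D|-1)^+\le\zeta$.

We define the loss through its derivatives. Let
$$u(z)=\begin{cases}0&z\le2,\\ z-2&2\le z\le3,\\ 1/(z-2)&z\ge3,\end{cases}\qquad v(z)=e^{-z^+},$$
with $u(\infty)=v(\infty)=0$. Set $\ell_{1}(z)=\int_{-\infty}^zu$ and $\ell_{-1}(z)=\int_z^\infty v$. Both functions are nonnegative. Their derivatives $\ell'_1=u$ and $\ell'_{-1}=-v$ are $1$-Lipschitz and at most $1$ in absolute value. Define
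$$L(p)=\mathbb E\,\ell_y(p(x)),\qquad \mathrm{gap}(p,q)=\mathbb E\big[\ell_y'(p(x))\,(p(x)-q(x))\big].$$

Both learners run the Frank–Wolfe method on $L$.

> **Algorithm 1: ConvexLearner$(\mathcal P,R,\zeta)$**
>
> 1. Set $p\leftarrow0$.
> 2. Repeat at most $\lceil128R^2/\zeta^2\rceil+1$ times:
>    - Draw fresh examples, and let $\widehat{\mathrm{gap}}(p,\cdot)$ be the empirical gap.
>    - Find $q\in\mathcal P$ that maximizes $\widehat{\mathrm{gap}}(p,q)$ up to additive error $\zeta/4$.
>    - If $\widehat{\mathrm{gap}}(p,q)\le\zeta/2$, exit the loop.
>    - Otherwise set $p\leftarrow p+\frac{\zeta}{16R^2}(q-p)$.
> 3. Draw $\theta$ uniformly from $[3,4]$ and return $H=\{p\le\theta\}$.

The Gaussian relaxation uses the **defect**
$$\Gamma_p(x)=\big(-\lambda_{\min}(\nabla^2p(x))\big)^+ .$$
It is convex in $p$, and $|\Gamma_p-\Gamma_q|\le|\nabla^2(p-q)|$. Below, $C_2$ is the constant from Lemma 5.2 and $C_3$ is a sufficiently large constant.

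> **Algorithm 2: PolynomialRelaxation$(\zeta,\xi)$**, for $0<\xi\le\zeta^4/16$
>
> 1. Set $R=2B$ and $A=2B\ln(8/\zeta)$.
> 2. Set $k=\lceil C_3\sqrt n\,A^2\ln(n/\xi)\rceil$ and $\beta=\frac13\big(\xi/(nkR)^{C_2}\big)^{30}$.
> 3. Draw unlabeled Gaussian samples, with empirical mean $\widehat{\mathbb E}$.
> 4. Return $\mathcal P=\{p:\ \deg p\le k,\ \|p\|_2\le R,\ \widehat{\mathbb E}\,\Gamma_p\le2\beta\}$.

The sample sizes are specified in Section 6.

## 4 Analysis of the stationary points

Throughout this section, $\mu$ is an arbitrary log-concave density.

### 4.1 Construction of the descent direction

**Lemma 4.1 (Margin lemma).** Let $K$ be a polyhedron, let $h:\mathbb R^n\to[0,1]$ be log-concave, and put $m=\mathbb E[h\mathbf 1_{K^c}]$. There is a convex $D:\mathbb R^n\to[0,\infty)$ that vanishes on $K$ and satisfies
$$\text{(a) }\ \mathbb E[hD]\ge m-\zeta,\qquad\text{(b) }\ \mathbb E[he^{D/2}\mathbf 1_{K^c}]\le2m,\qquad\text{(c) }\ \mathbb Ee^{\zeta D/2}\le2 .$$

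*Proof.* If $m=0$, take $D=0$. Otherwise write $K=\{a_1\le0,\dots,a_N\le0\}$, where the $a_j$ are nonconstant affine functions and none is a positive multiple of another. Discard every $a_j$ with $\mu\{a_j>0\}=0$. This only enlarges $K$, and by a null set.

For $w\in[0,\infty)^N$ define
$$D_w=\max(0,w_1a_1,\dots,w_Na_N),\qquad J(w)=\mathbb E\Big[\mathbf 1_{K^c}\big(h\,(D_w-\ln D_w)+\zeta^2D_w\big)\Big],$$
with the convention $0\cdot\infty=0$.

The integrand is nonnegative, so $J$ is lower semicontinuous by Fatou's lemma. It is coercive because $J(w)\ge\zeta^2w_j\mathbb Ea_j^+$ for every $j$. It is finite at $(1,\dots,1)$ because each $a_j(x)$ has a bounded density and a finite mean. Hence $J$ has a minimizer $w$. Put $D=D_w$. Since $J(w)<\infty$, we have $h=0$ almost everywhere on $K^c\cap\{D=0\}$.

For each $j$ with $w_j>0$, define the cell
$$Q_j=\{x:\ w_ja_j(x)>0\ \text{ and }\ w_ja_j(x)>w_ia_i(x)\text{ for all }i\ne j\}.$$
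The cells are convex and disjoint, and they cover $\{D>0\}$ up to a null set.

Replace $w_j$ by $e^sw_j$. This multiplies $D$ pointwise by a factor between $e^{-|s|}$ and $e^{|s|}$. The derivative of $D$ at $s=0$ is $D\mathbf 1_{Q_j}$ almost everywhere. Dominated convergence and minimality give
$$\mathbb E[\mathbf 1_{Q_j}h\,(1-D)]=\zeta^2\,\mathbb E[\mathbf 1_{Q_j}D]. \tag{2}$$

Fix a cell $Q$ of positive measure. By (2), $\mathbb E[\mathbf 1_Qh]>0$. Consider the two probability measures on $Q$ proportional to $\mu$ and to $h\mu$. Under each, $D$ has a log-concave density by Fact 2.1. Let $b$ and $b_h$ be the respective means of $D$.

The right side of (2) is nonnegative, so $b_h\le1$. Moreover, (2) and Fact 2.2 give
$$\zeta^2b\,\mu(Q)\le\mu(Q\cap\{D\le1\})\le\mu(Q)/b,$$
so $b\le1/\zeta$. Applying (2) and Fact 2.2 once more,
$$\mathbb E[\mathbf 1_Qh(1-D)]\le\zeta\mu(Q),\qquad \mathbb E[\mathbf 1_Qhe^{D/2}]\le2\,\mathbb E[\mathbf 1_Qh],\qquad \mathbb E[\mathbf 1_Qe^{\zeta D/2}]\le2\mu(Q).$$
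Summing over the cells proves (a), (b) and (c). ∎

### 4.2 Error of a stationary point

Write $\omega(t)=t\ln(e/t)$.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let $\mathcal P$ be a $\xi$-relaxation with $\xi\le\zeta^4/16$. Suppose $p\in\mathcal P$ satisfies $\mathrm{gap}(p,q)\le\zeta$ for all $q\in\mathcal P$. Put $\eta=\mathrm{opt}+\zeta$. Then for every $\theta\in[3,4]$:

1. $\mathrm{err}(\{p\le\theta\})\le C_0\,\omega(\eta)$.
2. If $\Pr[y=1]\ge C_0\,\omega(\eta)$, then $\mathrm{err}(\{p\le\theta\})\le C_0\,\eta$.

*Proof.* Since $\mathrm{opt}\le1/2$, we have $\zeta\le\eta<1$. Choose a polyhedron $K$ with $\mathrm{err}(K)\le\eta$, and a convex $G$ with $\mu\{|p-G|>\xi\}\le\xi$. Set
$$g=G^+,\qquad h=e^{-g},\qquad m=\mathbb E[h\mathbf 1_{K^c}],$$
and let $D$ be given by Lemma 4.1. The error in question is at most $\mathrm{fn}+\mathrm{fp}$, where
$$\mathrm{fn}=\Pr[y=1,\ p>3],\qquad\mathrm{fp}=\Pr[y=-1,\ p\le4].$$

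**Step 1: the derivative in direction $D$.** By the definition of the loss,
$$-\mathbb E[\ell'_y(G)D]=\mathbb E[hD]-\mathbb E\big[\mathbf 1_{y=1}(h+u(G))D\big].$$
We have $h+u(G)\le5/(1+g)$. Where $g$ is finite,
$$\frac D2=g+\ln40+\ln\frac{he^{D/2}}{40}\le g+4+\frac{he^{D/2}}{40}.$$
It follows that $(h+u(G))D\le40+\frac14he^{D/2}$. This inequality also holds where $g=\infty$, since the left side is then zero.

The function $D$ vanishes on $K$, and $\Pr[y=1,x\notin K]\le\eta$. Parts (a) and (b) of Lemma 4.1 therefore give
$$-\mathbb E[\ell'_y(G)D]\ge(m-\zeta)-(40\eta+m/2).$$
Next, $\mathbb E(\ell_y'(p)-\ell_y'(G))^2\le2\xi$, and part (c) gives $\|D\|_2\le2\sqrt2/\zeta$. By Cauchy–Schwarz, replacing $G$ by $p$ costs at most $4\sqrt\xi/\zeta\le\zeta$. Thus
$$-\mathbb E[\ell'_y(p)D]\ge m/2-42\eta. \tag{3}$$

**Step 2: stationarity.** Let $0\le T\le\ln(1/\zeta)$ and $M=4(1+T)$. Then $M\le5\ln(1/\zeta)$, so $MD$ is tame by part (c). Choose $q\in\mathcal P$ with $\mathbb E(|q-MD|-1)^+\le\zeta$. Since $|\ell_y'|\le1$,
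$$\zeta\ge\mathrm{gap}(p,q)\ge\mathbb E\big[\ell_y'(p)\,p-|\ell'_y(p)|\big]-M\,\mathbb E[\ell'_y(p)D]-\zeta. \tag{4}$$

Let $\kappa(z)=(1+z^+)e^{-z^+}$, with $\kappa(\infty)=0$. This function is nonincreasing, $1$-Lipschitz, and takes values in $[0,1]$.

When $y=1$, the integrand of the first expectation in (4) is $u(p)(p-1)\ge\mathbf 1_{p>3}$. When $y=-1$, it is $-v(p)(p+1)\ge-\kappa(p)$. That expectation is therefore at least
$$\mathrm{fn}-2\xi-\eta-\mathbb E[\mathbf 1_{K^c}\kappa(G)].$$
Splitting at the level $G=T$ gives
$$\mathbb E[\mathbf 1_{K^c}\kappa(G)]\le(1+T)m+\tau(T),\qquad\text{where }\ \tau(T)=\mathbb E[\kappa(G)\mathbf 1_{G>T}].$$
Substitute these bounds and (3) into (4). We obtain $\mathrm{fn}+Mm/2\le46M\eta+(1+T)m+\tau(T)$, that is,
$$\mathrm{fn}+(1+T)\,m\le184\,(1+T)\,\eta+\tau(T). \tag{5}$$

**Step 3: the general bound.** Take $T=\ln(1/\eta)$. Then $\tau(T)\le\kappa(T)=(1+T)\eta$, and (5) yields
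$$m\le185\eta,\qquad\mathrm{fn}\le185\,\omega(\eta). \tag{6}$$
Also,
$$\Pr[y=-1,\ G\le5]\le\eta+e^5m. \tag{7}$$
Hence $\mathrm{fp}\le\xi+\eta+e^5m\le C_1\eta$, where $C_1=2+185e^5$. This proves the first claim.

**Step 4: removing the logarithm.** Let $V(t)=\mu\{G\le t\}$ and $\Delta=V(5)-V(4)$. We have $\Pr[y=1,G>4]\le\mathrm{fn}+\xi$. Together with (7), this gives
$$V(4)\ge\Pr[y=1]-\mathrm{fn}-\xi,\qquad\Delta\le\mathrm{fn}+C_1\eta.$$
Suppose $\Pr[y=1]\ge C_0\omega(\eta)$ with $C_0$ large. Then (6) implies $V(4)>0$ and $\Delta\le V(4)/2$.

By Fact 2.1, the ratio $V(t+1)/V(t)$ is nonincreasing for $t\ge4$. So for every integer $t\ge4$,
$$V(t+1)-V(t)\le V(t)\,\frac{\Delta}{V(4)}\le(3/2)^{t-4}\Delta .$$
Consequently,
$$\tau(4)\le\Delta\sum_{t\ge4}(1+t)e^{-t}(3/2)^{t-4}\le\Delta/2 .$$
Now (5) with $T=4$ gives $\mathrm{fn}\le920\eta+(\mathrm{fn}+C_1\eta)/2$. Hence $\mathrm{fn}\le(1840+C_1)\eta$, which proves the second claim. ∎

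## 5 Analysis of the polynomial relaxation

In this section $\mu=\gamma$.

### 5.1 Soundness

**Lemma 5.1 (Rearranging a gradient).** Let $F$ be smooth, and put $W=\{\nabla^2F\succ0\}$ and $\Omega=\{|x|\le r\}$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, with support in $W\cap\Omega$ and with $Z=\mathbb E_\gamma\chi>0$. Let $\nu_0=\chi\gamma/Z$, and let $\nu_1$ be $\gamma$ conditioned on $\Omega$.

There are a map $s$ pushing $\nu_0$ to $\nu_1$ and a convex function $\phi$, finite in the interior of $\Omega$, such that $\nabla\phi(s(x))=\nabla F(x)$ for $\nu_0$-almost every $x$, and
$$\mathbb E_{\nu_0}|s(x)-x|^2\le\frac{4r}{Z}\,\mathbb E_\gamma|\nabla\chi| .$$

*Proof.* On $W$ the map $\nabla F$ is a local diffeomorphism, so preimages of null sets are null there. It pushes $\nu_0$ to the compactly supported density
$$\sigma(z)=\sum_{x\in W:\ \nabla F(x)=z}\frac{\nu_0(x)}{\det\nabla^2F(x)} .$$
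Apply Fact 2.4 to $\sigma$ and $\nu_1$. Put $s=\nabla\psi\circ\nabla F$ and $\phi=\psi^*$. Then $s$ pushes $\nu_0$ to $\nu_1$, and $\nabla\phi\circ s=\nabla F$ almost surely. The convex function $\phi$ is finite almost everywhere in $\Omega$, and so throughout its interior.

Let $Y(x)=\nabla^2\psi(\nabla F(x))\,\nabla^2F(x)$. Keeping one term of the sum that defines $\sigma$, we get
$$\nu_0(x)\le\nu_1(s(x))\det Y(x)\qquad\text{for $\nu_0$-almost every }x .$$
The matrix $Y$ is the product of a positive semidefinite matrix and a positive definite matrix. Its eigenvalues are therefore real and nonnegative, and $\ln\det Y\le\operatorname{tr}Y-n$. Taking logarithms and integrating gives
$$\mathrm{KL}(\nu_0\|\nu_1)+\tfrac12\mathbb E_{\nu_0}\big[|s|^2-|x|^2\big]\le\mathbb E_{\nu_0}[\operatorname{tr}Y-n]. \tag{8}$$

Let $\psi_t$ be mollifications of $\psi$, and put $s_t=\nabla\psi_t\circ\nabla F$. These maps are smooth and satisfy $|s_t|\le r$. On $W$ we have $\operatorname{div}s_t\ge0$, and $s_t\to s$ and $\operatorname{div}s_t\to\operatorname{tr}Y$ almost everywhere. Integration by parts, Fatou's lemma and dominated convergence give
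$$\mathbb E_{\nu_0}[\operatorname{tr}Y-n]\le-\int\langle\nabla\nu_0,s-x\rangle\,dx=\mathbb E_{\nu_0}\langle x,s-x\rangle-\frac1Z\mathbb E_\gamma\langle\nabla\chi,s-x\rangle .$$
Insert this into (8). The lemma follows because $\mathrm{KL}\ge0$, because $\frac12(|s|^2-|x|^2)-\langle x,s-x\rangle=\frac12|s-x|^2$, and because $|s-x|\le2r$ on the support of $\chi$. ∎

**Lemma 5.2.** There is an absolute constant $C_2\ge1$ with the following property. Let $k\ge2$, $R\ge1$ and $0<\xi<1$. Suppose a polynomial $p$ satisfies $\deg p\le k$, $\|p\|_2\le R$ and $\mathbb E\Gamma_p\le(\xi/(nkR)^{C_2})^{30}$. Then $p$ is $\xi$-convex.

*Proof.* Put $\alpha=(\xi/(nkR)^{C_2})^2$, so that $\alpha\le1/k$ and $\mathbb E\Gamma_p\le\alpha^{15}$. In this proof, $\lesssim$ hides a fixed power of $nkR$ that does not depend on $C_2$.

Let $F=p+\alpha|x|^2$ and $r=2\sqrt n/\alpha^2$. With $c(t)=\min\{1,(2-2t)^+\}$, define
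$$\chi(x)=c\big(\Gamma_p(x)/\alpha\big)\,c\big(|x|/r\big).$$
On the support of $\chi$ we have $|x|\le r$ and $\nabla^2F\succeq\alpha I$. Markov's inequality gives
$$\gamma\{\Gamma_p\ge\alpha/2\}\le2\alpha^{14},\qquad\gamma\{|x|\ge r/2\}\le\alpha^4 .$$
Thus $Z\ge1/2$, and the densities $\nu_0,\nu_1$ of Lemma 5.1 are both at most $2\gamma$.

The function $\Gamma_p$ is locally Lipschitz, with $|\nabla\Gamma_p|\le|\nabla^3p|$ almost everywhere. By Cauchy–Schwarz and (1),
$$r\,\mathbb E|\nabla\chi|\le\frac{2r}{\alpha}\sqrt{2\alpha^{14}}\;k^{3/2}R+2\alpha^4\lesssim\alpha^4 .$$
Take $s$ and $\phi$ from Lemma 5.1. Then $\nu_0\{|s-x|>\alpha\}\lesssim\alpha^2$, and
$$\mathbb E_{\nu_1}|\nabla\phi-\nabla F|=\mathbb E_{\nu_0}|\nabla F(x)-\nabla F(s(x))| .$$

We split the right side according to the size of $|s-x|$. The event $|s-x|>\alpha$ contributes $\lesssim\alpha$. This follows from Cauchy–Schwarz, since $\nu_0,\nu_1\le2\gamma$ and $\mathbb E_\gamma|\nabla F|^2\lesssim1$.

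On the complementary event, Taylor expansion bounds the integrand by $\sum_{j\ge1}\alpha^j|\nabla^{j+1}F(x)|/j!$. By (1), its contribution is at most
$$2\sqrt k\,(e^{\alpha\sqrt k}-1)\|F\|_2\lesssim\alpha .$$

Fact 2.3 now gives a constant $b$ with $\mathbb E_{\nu_1}|\phi+b-F|\lesssim\alpha$. Also $\mathbb E_{\nu_1}|F-p|\le2\alpha n$. Let $G=\phi+b$ in the open ball of radius $r$, and $G=\infty$ outside it. Then $G$ is convex, and Markov's inequality gives $\gamma\{|p-G|>\sqrt\alpha\}\lesssim\sqrt\alpha$. For large enough $C_2$, this shows that $p$ is $\xi$-convex. ∎

### 5.2 Completeness

**Lemma 5.3.** Use the parameters of Algorithm 2. For every tame $D$ there is a polynomial $q$ of degree at most $k$ such that
$$\|q\|_2\le R,\qquad\mathbb E\Gamma_q\le\beta,\qquad\mathbb E(|q-D|-1)^+\le\zeta .$$

*Proof.* Set $\rho=1-1/(4A^2\sqrt n)$. Let $x,x'$ be $\rho$-correlated standard Gaussian vectors, and put $z=x+A(x'-x)$. Then $x'=(1-1/A)x+z/A$. Since $D$ is convex and nonnegative,
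$$D(x')-D(x)\le D(z)/A .$$

The law of $z$ is $N(0,(1+t)I)$, where $t=2A(A-1)(1-\rho)\le1/(2\sqrt n)$. Its density relative to $\gamma$ has second moment $(1-t^2)^{-n/2}\le2$. Tameness gives
$$\mathbb E_\gamma\big((D-A)^+\big)^2\le2B^2\,\mathbb Ee^{(D-A)/B}\le4B^2e^{-A/B},$$
so $\|(D/A-1)^+\|_2\le\zeta/8$. By Jensen's inequality, the symmetry of $(x,x')$, and Cauchy–Schwarz,
$$\mathbb E(|U_\rho D-D|-1)^+\le2\,\mathbb E\big(D(z)/A-1\big)^+\le2\sqrt2\,\zeta/8\le\zeta/2 .$$

Let $q$ be the degree-$k$ Hermite truncation of the smooth convex function $U_\rho D$. Then $\|q\|_2\le\|D\|_2\le R$. By (1), the $L_2$ norms of $U_\rho D-q$ and of its Hessian are both at most
$$R\sup_{j>k}j\rho^j\le\frac{R}{1-\rho}\,e^{-(1-\rho)k/2}\le\frac R{1-\rho}\Big(\frac\xi n\Big)^{C_3/8}.$$
Both $R$ and $1/(1-\rho)$ are polynomial in $n/\xi$, and $\ln(1/\beta)=O(\ln(n/\xi)+\ln C_3)$. The last expression is therefore at most $\beta$ when $C_3$ is large enough.

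Convexity of $U_\rho D$ gives $\Gamma_q\le|\nabla^2(U_\rho D-q)|$, so $\mathbb E\Gamma_q\le\beta$. The approximation bound follows from $\beta\le\zeta/2$. ∎

## 6 Analysis of the learning algorithm

The following is the usual analysis of Frank–Wolfe for a smooth non-convex objective; see [Lac16].

**Lemma 6.1.** Let $\mathcal P$ be a relaxation of radius $R$. Suppose that in every round, $|\widehat{\mathrm{gap}}(p,q)-\mathrm{gap}(p,q)|\le\zeta/4$ for all $q\in\mathcal P$. Then the final iterate of Algorithm 1 lies in $\mathcal P$ and satisfies $\mathrm{gap}(p,q)\le\zeta$ for all $q\in\mathcal P$.

*Proof.* The iterates stay in $\mathcal P$ by convexity. If the exit test succeeds, every gap is at most $\zeta/2+\zeta/4+\zeta/4=\zeta$.

Otherwise the chosen $q$ has $\mathrm{gap}(p,q)\ge\zeta/4$. Put $\lambda=\zeta/(16R^2)$. Since $\ell_y'$ is $1$-Lipschitz,
$$L(p+\lambda(q-p))\le L(p)-\lambda\zeta/4+2\lambda^2R^2=L(p)-\frac{\zeta^2}{128R^2}.$$
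We have $L(0)\le1$ and $L\ge0$, so the exit test succeeds within the allowed number of rounds. ∎

**Lemma 6.2.** Choose $\zeta=\Theta(\varepsilon/\ln(1/\varepsilon))$ so that $\zeta\le e^{-4}$ and $2C_0\omega(\zeta)\le\varepsilon$. Let $\mathcal P$ be a $\xi$-relaxation with $\xi\le\zeta^4/16$. Under the hypothesis of Lemma 6.1, the output satisfies $\mathrm{err}(H)\le C\,\mathrm{opt}^*+\varepsilon$ with $C=2C_0$.

*Proof.* On $[0,1]$, the function $\omega$ is increasing and subadditive. Hence the first part of Theorem 4.2 gives
$$\mathrm{err}(H)\le C_0\omega(\mathrm{opt})+C_0\omega(\zeta).$$
This settles the second case in the definition of $\mathrm{opt}^*$. It also gives $\mathrm{err}(H)\le\varepsilon$ whenever $\mathrm{opt}\le\zeta$.

In the remaining case, $\mathrm{opt}>\zeta$ and $\Pr[y=1]\ge2C_0\omega(\mathrm{opt})\ge C_0\omega(\mathrm{opt}+\zeta)$. The second part of Theorem 4.2 then gives $\mathrm{err}(H)\le2C_0\,\mathrm{opt}$. ∎

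### 6.1 Finishing the proof of the main theorem

*Proof of Theorem 1.1.* Choose $\zeta$ as in Lemma 6.2, and put $\xi=\min(\zeta^4/16,\delta^2/8)$. Run Algorithm 1 on the output of Algorithm 2. We represent polynomials in the orthonormal Hermite basis $(h_a)$ of degree at most $k$. Its size is $d\le(n+1)^k$, where $k=\tilde O(\sqrt n/\varepsilon^2)\log(1/\delta)$.

**The relaxation.** Apply Fact 2.5 to the functions $\Gamma_p$, with $\Psi^2=\sum_a|\nabla^2h_a|^2$. By (1), $\mathbb E\Psi^2\le k^2d$. So with $\mathrm{poly}(d,R,1/\beta,1/\delta)$ samples, and except with probability $\delta/4$,
$$|\widehat{\mathbb E}\Gamma_p-\mathbb E\Gamma_p|\le\beta\qquad\text{whenever }\deg p\le k\text{ and }\|p\|_2\le R .$$
Assume that this event holds. Every $p\in\mathcal P$ then has $\mathbb E\Gamma_p\le3\beta$, and is $\xi$-convex by Lemma 5.2. The polynomials of Lemma 5.3 belong to $\mathcal P$. Hence $\mathcal P$ is a $\xi$-relaxation.

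**Optimization.** Since $\mathbb E\Gamma_p\le k\|p\|_2$, the set $\mathcal P$ contains the ball of radius $\beta/k$. A subgradient of $\widehat{\mathbb E}\Gamma_p$ is obtained from bottom eigenvectors of the sampled Hessians. This gives a separation oracle, and Fact 2.6 implements the linear optimization in each round.

**The gaps.** For fixed $p$, the gap is linear in $p-q$. Apply Fact 2.5 with $\Psi^2=\sum_ah_a^2$, which has mean $d$. With $\mathrm{poly}(d,R,1/\zeta,1/\delta)$ fresh examples per round, the hypothesis of Lemma 6.1 holds except with probability $\delta/4$. Lemma 6.2 then gives the error bound. The total run-time is $2^{\tilde O(\sqrt n/\varepsilon^2)\log(1/\delta)}$.

**Closeness to a convex set.** Let $G$ witness that the final iterate $p$ is $\xi$-convex. Since $\theta$ is uniform on an interval of length one,
$$\mathbb E_\theta\,\gamma\big(\{p\le\theta\}\triangle\{G\le\theta\}\big)\le2\xi\le\delta^2/4 .$$
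So, except with probability $\delta/4$, the output is $\delta$-close to the convex set $\{G\le\theta\}$. ∎

*Proof of Corollary 1.2.* Apply Theorem 1.1 with accuracy $\varepsilon/4$ and $\delta=\min(\varepsilon/4,1/20)$. Estimate $\mathrm{err}(H)$ to within $\varepsilon/4$ from $O(1/\varepsilon^2)$ fresh examples, and add $\varepsilon/2$ to obtain $\mathrm{est}$. With probability at least $0.9$,
$$\mathrm{opt}\le\mathrm{err}(H)+\varepsilon/4\le\mathrm{est}\le\mathrm{err}(H)+3\varepsilon/4\le C\,\mathrm{opt}^*+\varepsilon .$$
The first inequality holds because $H$ is $\delta$-close to a convex set. ∎

Theorem 1.3 needs only a different relaxation, which is given in Appendix A.

## Appendix A. Proof of Theorem 1.3

The problem is invariant under invertible affine maps. We first whiten the data using $\mathrm{poly}(n)$ samples. Isotropic log-concave distributions have bounded fourth moments in every direction. So by Chebyshev's inequality, with probability $0.99$ the transformed distribution has mean of norm at most $1$ and covariance between $I/2$ and $2I$.

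Choose $\zeta$ as in Lemma 6.2. For a sufficiently large $\Lambda=\mathrm{poly}(n/\zeta)$, let
$$\mathcal P=\{p\text{ convex}:\ |p(0)|\le\Lambda,\ \ |p(x)-p(x')|\le\Lambda|x-x'|_1\text{ for all }x,x'\},$$
where $|\cdot|_1$ is the $\ell_1$ norm. Soundness holds with $\xi=0$ and $R=O(\Lambda n)$.

**Completeness.** Let $D$ be tame. We first show that $\nabla D$ is polynomially bounded outside a small set. For this we may assume that $\mu$ is exactly isotropic, since the remaining affine map changes gradient norms by a factor of at most $\sqrt2$.

An isotropic log-concave density satisfies $\mu(z)\ge2^{-O(n)}\sup\mu$ for all $|z|\le1/9$ [LoV07, Theorem 5.14]. Fix such a $z$ and $0<t\le1/(2n)$, and put $\Theta(x)=x+t(z-x)$. Log-concavity gives
$$\mu(\Theta x)\ge\mu(x)^{1-t}\mu(z)^t\ge2^{-O(tn)}\mu(x).$$
The Jacobian of $\Theta$ is $(1-t)^n$, so the law of $\Theta x$ has density at most $e^{O(tn)}\mu$. It is thus within total variation distance $O(tn)$ of $\mu$. Applying $\Theta^{-1}$ to both laws shows that the same holds for the law of $\Theta^{-1}x$.

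Since $\mathbb ED\le B$, both $D(\Theta x)$ and $D(\Theta^{-1}x)$ are at most $B/t$, except with probability $O(tn)$. When this happens, convexity and nonnegativity of $D$ give
$$|\langle\nabla D(x),z-x\rangle|\le B/t^2 .$$
Apply this with $z=0$ and with $z=e_i/9$ for each $i$. Except with probability $O(tn^2)$, we get $|\nabla D(x)|\le\Lambda_0$, where $\Lambda_0=O(\sqrt nB/t^2)$. Choose $t=1/\mathrm{poly}(n/\zeta)$ so that this probability is at most $\zeta^2/(2B^2)$.

Now let $q(x)=\inf_z\{D(z)+\Lambda_0|x-z|\}$. This function is convex and $\Lambda_0$-Lipschitz. It satisfies $0\le q\le D$, and $q=D$ wherever $|\nabla D|\le\Lambda_0$. Cauchy–Schwarz gives $\mathbb E|q-D|\le\zeta$. Finally, $q(0)\le B+\Lambda_0\mathbb E|x|$, so $q\in\mathcal P$ when $\Lambda$ is large enough.

**The gaps.** Let $N$ be a positive integer, and partition $[-N,N]^n$ into cubes of side $1/N$. Replace $p-q$ by its value at the center of each cube, and by zero outside the box. For all $p,q\in\mathcal P$, the pointwise error is at most
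$$2\Lambda n/N+2\Lambda(1+|x|_1)\mathbf 1_{|x|_1>N}.$$
This bound has mean $O(\Lambda n^2/N)$. Take $N=\mathrm{poly}(n/\zeta)$ large enough. By Markov's inequality, with probability $0.99$ its true and empirical means are at most $\zeta/16$ in every round.

The resulting step functions have $(2N^2)^n$ coefficients, each of size $\mathrm{poly}(n/\zeta)$. By Fact 2.5, $(n/\zeta)^{O(n)}$ examples per round estimate all their gaps to within $\zeta/8$, again with probability $0.99$ over all rounds. So the hypothesis of Lemma 6.1 holds.

**Optimization.** Let $x_1,\dots,x_S$ be the sample points, and put $x_0=0$. The value vectors $(q(x_i))_i$ of functions $q\in\mathcal P$ are exactly the vectors $(b_i)_i$ for which there are $g_i\in\mathbb R^n$ with
$$|b_0|\le\Lambda,\qquad|g_i|_\infty\le\Lambda,\qquad b_j\ge b_i+\langle g_i,x_j-x_i\rangle\quad\text{for all }i,j .$$
In one direction, take subgradients. In the other, take $q(x)=\max_i\{b_i+\langle g_i,x-x_i\rangle\}$. Each round is therefore a linear program of size $(n/\zeta)^{O(n)}$.

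The final iterate is a nonnegative combination of $\mathrm{poly}(n/\zeta)$ such maxima. Its sublevel set $H$ is convex, and membership in $H$ is decided by evaluating them. Lemma 6.2 gives the error bound, and the total run-time is $(n/\varepsilon)^{O(n)}$. ∎
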